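# Polar Coded Computing Beyond the Scaling Exponent: A Gap of Order 1/n with One Kernel of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathollahi and Mondelli showed that the normalized average execution time of polar coded computing on $n$ workers exceeds that of MDS codes by $O(n^{-1/\mu})$, where $\mu\approx3.63$. For large kernels they obtained roughly $O(n^{-1/2})$ and conjectured $O(n^{-1})$. We attain the order $n^{-1}$ at all rates $R$ bounded away from 0 and 1, using a new information set, maximum-likelihood decoding, and a random binary kernel $K$ of size $\ell\ge C\ln n$. The transform is either $K$ followed by Arıkan's stages, or a Kronecker power of $K$ with $\ell$ an even square. Over $\mathbb F_2$ the gap is $(1.6066\ldots+o(1))/(\mu_{\rm s}R(1-R)n)$, where $\mu_{\rm s}$ is the straggling parameter, and no linear code over $\mathbb F_2$ has a smaller constant. For the first transform with $\ell=\Theta(\log n)$, encoding and decoding take $O(n\log n)$ and $O(n\log^2n)$ additions of tasks or task results, plus $O((n\log n)^{3/2})$ expected bit operations that do not involve the data. On real data the gap is $o(1/n)$ whenever $\ell/\log n\to\infty$. In contrast, successive cancellation decoding with a fixed kernel has gap $\Omega(n^{-1/2})$ for every information set.

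## I. Introduction

Coded computing protects a linear job against slow workers. The job is split into $k$ tasks, these are encoded into $n$ tasks, and the computation stops once the returned results determine the answer [2]. Soleymani, Jamali and Mahdavifar [3] expressed the average execution time $T_{\rm avg}$ through erasure decoding probabilities. Since MDS codes minimize it, a code is measured by the gap
$$\Gamma=nT_{\rm avg}-nT^{\rm MDS}_{\rm avg}.$$
For dense random binary codes, $\Gamma=O(n^{-1}\log n)$ by [3, Cor. 9]. Polar codes [4] are much cheaper to encode and decode, and were applied to coded computing in [5].

Fathollahi and Mondelli [1, Thm. 1, Cor. 1] proved that polar codes have $\Gamma=O(n^{-1/\mu})$ under successive cancellation (SC) decoding, where $\mu$ bounds the scaling exponent [6]; one may take $\mu=3.639$. With the large kernels of [7], they obtained $O(n^{-1/(2+\delta)})$ for every $\delta>0$. They conjectured the bounds $O(n^{-2/\mu})$ and $O(n^{-1})$ for these two families. More recently, Reed–Muller codes were shown to have gap to capacity $n^{-1/2+o(1)}$ under maximum-likelihood (ML) decoding [8]. No code has scaling exponent below 2, so estimates of the gap to capacity alone cannot bring $\Gamma$ below $n^{-1/2}$.

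We instead count the results needed beyond the first $k$. Our codes are spanned by rows of a Kronecker product of binary kernels, with all other inputs frozen to zero. For rates bounded away from 0 and 1, the contributions are the following.

- In Section III, we combine one random kernel of size $\ell\ge C\ln n$ with Arıkan's stages and an explicit information set. Under ML decoding over $\mathbb F_2$, the gap is of order $1/n$ with the best possible constant (Theorem 1). For $\ell=\Theta(\log n)$, decoding takes $O(n\log^2n)$ additions of task results (Corollary 1).
- In Section IV, we prove the same gap for the Kronecker power of a random kernel whose size $\ell\ge C\ln n$ is an even square (Theorem 2).
- In Section V, we use the same 0/1 matrices on real data. When $\ell/\log n\to\infty$, the gap is $o(1/n)$, and the first $k$ results suffice with probability tending to one (Theorem 3).
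- In Section VI, we give lower bounds. SC decoding with a fixed kernel has $\Gamma=\Omega(n^{-1/2})$ for every information set (Proposition 2). Thus the conjectures of [1] fail for that decoder and fixed kernels.

Constant overhead has been reported for other families, notably windowed codes, with decoding cost of order $k^{3/2}$ [9], and Raptor codes with inactivation decoding [10]. Our contribution is to prove it for polar transforms.

Several ingredients have precedents. Passing local surpluses up a hierarchy is an idea of Edmonds and Luby [11]. Adapting the information set to ML decoding appears in [12], ML erasure decoding of polar-like codes in [13], and products of different kernels in [14]. We count codewords by their nonzero blocks, as Thommesen [15] did for concatenated codes, and sum over cuts in the manner of Karger [16]. The decoder is elimination on a tree realization of the code [17]. The optimality of the constant is a short consequence of a theorem of Kovačević [18]; related extremal results are in [19].

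## II. Preliminaries

Fix $\eta\in(0,1/2]$ and assume $R=k/n\in[\eta,1-\eta]$. Throughout, $n$ is sufficiently large. Implied constants and $o(1)$ terms are uniform given $\eta$, unless stated otherwise. We write $p(A)=\sum_{j\in A}p_j$.

For a linear code $\mathcal B$, let $\mathcal B_A$ be the subcode supported on $A$. A *basis* of $\mathcal B$ is a set $J$ of $\dim\mathcal B$ coordinates on which no nonzero codeword vanishes. Every basis satisfies
$$\dim\mathcal B_A\le|A\cap J|.\tag{1}$$

### A. System Model

As in [1], [3], the run-times are independent, with $\mathbb P(T_i>t)=e^{-\mu_{\rm s}(kt-1)}$ for $t\ge1/k$. The workers therefore finish in uniformly random order. Let $S_\delta$ be the set of the first $k+\delta$ workers, where $\delta$ may be negative. The *overhead* $\Delta\ge 0$ is the least $\delta$ for which $S_\delta$ is decodable. Under ML decoding, a set is decodable if no nonzero codeword vanishes on it.

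**Lemma 1** (Gap and overhead, [3, Thm. 2 and Cor. 6]). *We have*
$$\mu_{\rm s}R\,\Gamma=\sum_{\delta=0}^{n-k-1}\frac{\mathbb P(\Delta>\delta)}{n-k-\delta}.$$

Set $\delta_0=\lceil3\log_2n\rceil$. Lemma 1 gives
$$\frac{\mathbb E\Delta}{n-k}\le\mu_{\rm s}R\,\Gamma\le\frac{\mathbb E\Delta}{n-k-\delta_0}+(1+\ln n)\,\mathbb P(\Delta>\delta_0).\tag{2}$$

Tasks and their results are long vectors, so we separate two costs. A *task operation* adds a scalar multiple of one such vector to another; over $\mathbb F_2$ it is an addition. A *scalar operation* is a field operation that depends only on which workers have finished. We work over $\mathbb F_2$ except in Section V.

### B. Uniform Random Vectors

The probability that $d+\delta$ independent uniform vectors span $\mathbb F_2^d$ is
$$\pi_{\delta,d}=\prod_{i=\delta+1}^{\delta+d}(1-2^{-i}).$$
Let $\pi_\delta=\lim_{d\to\infty}\pi_{\delta,d}$. While the span has codimension $i$, the expected number of useless draws is $1/(2^i-1)$. By monotone convergence,
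$$\sum_{\delta\ge0}(1-\pi_\delta)=\sum_{i\ge1}\frac1{2^i-1}=:\beta=1.6066\ldots\tag{3}$$

### C. The Transform and the Information Set

Let $h\ge1$ and
$$G=K\otimes Q_1\otimes\cdots\otimes Q_h,$$
where the factors are nonsingular binary matrices of sizes $\ell,q_1,\dots,q_h$. Each $q_t$ is even, and is a square if $t<h$. Put $M=q_1\cdots q_h$, $n=\ell M$ and $q=\max_tq_t$.

We assume $\ell\ge C\ln n$, where $C=C(\eta)\ge100$ is sufficiently large, and set
$$W=2\lceil12\sqrt{\ell\ln n}\rceil,\qquad L=W+1,\qquad \theta=R\ell-\lfloor R\ell\rfloor,$$
$$b=\lfloor R\ell\rfloor-W/2,\qquad a=\ell-b-L.$$
Since $L/\ell\le25/\sqrt C$, we may assume $\eta\ell/2\le b<b+L\le(1-\eta/2)\ell$.

Rows of $G$ are indexed by $(i_0,\dots,i_h)$. In increasing order, the values of $i_0$ consist of $a$ *low* values, one *special* value, $W$ *middle* values and $b$ *high* values. Put $w_t=\sqrt{q_t}$ for $1\le t<h$, and $w_h=0$. For $t\ge1$, the first $(q_t-w_t)/2$ values of $i_t$ are low, the next $w_t$ are middle, and the others are high.

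**Definition 1** (Information set). The code $\mathcal C$ is spanned by the following rows of $G$:

1. those for which $i_0$ is not special and the first digit that is not middle is high;
2. those for which $i_0$ is special and $(i_1,\dots,i_h)$ is among the last $\theta M$ strings in lexicographic order.

Here $\theta M=k-\lfloor R\ell\rfloor M$ is an integer. Low and high values are equally numerous for $t\ge1$, so the dimension is $bM+WM/2+\theta M=k$.

It is useful to view $\mathcal C$ as a concatenation. Let $\mathcal B$ be spanned by the rows of $Q_1\otimes\cdots\otimes Q_h$ whose first non-middle digit is high. Let $\mathcal D$ be spanned by the last $\theta M$ rows of this product. A word of $\mathcal C$ consists of $M$ *blocks*
$$(0^a,y_j,u_j)K,\qquad y_j\in\mathbb F_2^L,\quad u_j\in\mathbb F_2^b.\tag{4}$$
The $u_j$ are arbitrary. The first coordinates of the $y_j$ form a word of $\mathcal D$, and each of the other $W$ coordinates forms a word of $\mathcal B$.

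Blocks are indexed by $(j_1,\dots,j_h)$. A *node* of level $t$ is a set $v$ of all blocks with given $(j_{t+1},\dots,j_h)$, so $|v|=q_1\cdots q_t$. The nodes form a tree with fewer than $2M$ vertices, whose leaves are the blocks.

### D. Flat and Balanced Kernels

For $y\in\mathbb F_2^L$, let $\psi_s(y)$ be the expected number of nonzero words $(0^a,y,u)K$, $u\in\mathbb F_2^b$, that vanish on a uniformly random $s$-subset of $[\ell]$.

**Definition 2** (Flat kernel). $K$ is *flat* if $|2^{s-b}\psi_s(y)-1|\le n^{-3}$ for all $y$ and all $b\le s\le b+L$.

**Definition 3** (Balanced kernel). Let $B_t^\pm$ be the span of the last $(q_t\pm w_t)/2$ rows of $Q_t$. The kernel $Q_t$ is *balanced* if every $p\in[\frac14,\frac34]^{q_t}$ with $|p([q_t])-q_t/2|\le w_t/4$ is a convex combination of indicator vectors of bases of $B_t^-$ and of $B_t^+$.

Let $F=\begin{bmatrix}1&0\\1&1\end{bmatrix}$ be Arıkan's kernel. We factor $F^{\otimes(2h-1)}$ as $Q_1=\dots=Q_{h-1}=F^{\otimes2}$ and $Q_h=F$. All these factors are balanced.

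Indeed, for $Q_h$ the bases are the two singletons, and the claim is immediate. For $F^{\otimes2}$, the codes $B_t^-$ and $B_t^+$ are the repetition and even-weight codes of length four. Their bases are the singletons and the triples. The vectors $e_i-\frac12\mathbf 1$ are orthonormal, and the triples give their negatives. The convex hull of the indicator vectors therefore contains the Euclidean ball of radius $\frac12$ about $\frac12\mathbf 1$, which contains $[\frac14,\frac34]^4$.

## III. Average Execution Time with One Large Kernel

The only property of $K$ needed in this section is given by the next lemma, which is proved in the appendix.

**Lemma 2** (Random kernels are flat). *A uniformly random nonsingular $K$ is flat with probability $1-2^{-\Omega(\ell)}$.*

The number of finished workers in a node $v$ fluctuates in proportion to $\sqrt{|v|}$. The code $\mathcal B$ is designed to absorb such fluctuations in all nodes at once.

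**Lemma 3** (Bases of $\mathcal B$). *Suppose that all $Q_t$ are balanced. Let $p\in\mathbb R^M$ satisfy $p([M])=M/2$ and*
$$\big|p(v)-|v|/2\big|\le\tfrac14\sqrt{|v|}\quad\text{for every node }v.$$
*Then there is a random basis $J$ of $\mathcal B$ with $\mathbb P(j\in J)=p_j$ for all $j$. In particular, $\dim\mathcal B_A\le p(A)$ for every $A$.*

*Proof.* We use induction on $h$. The case $h=1$ is Definition 3.

For $h>1$, let $\mathcal B'$ be the analogous code for $Q_2,\dots,Q_h$. Its coordinates are the level-one nodes $g$. The restriction of a word of $\mathcal B$ to $g$ lies in $B_1^+$. As $g$ varies, the coefficients of each middle row of $Q_1$ form a word of $\mathcal B'$, while those of the high rows are arbitrary. Define
$$p'_g=\frac12+\frac{p(g)-q_1/2}{w_1}.$$
Passing from $p$ to $p'$ divides node sizes by $q_1$ and deviations by $w_1=\sqrt{q_1}$. Hence $p'$ satisfies the hypothesis, and $\mathcal B'$ has a random basis $J'$ with marginals $p'$.

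By Definition 3, $p|_g$ is a mixture of bases of $B_1^+$ and $B_1^-$. Comparing coordinate sums shows that those of $B_1^+$ have total weight $p'_g$. Draw $J_g$ from this mixture, conditioned to be a basis of $B_1^+$ if $g\in J'$, and of $B_1^-$ otherwise. Then $J=\bigcup_gJ_g$ has marginals $p$ and size $M/2$.

Suppose that a word of $\mathcal B$ vanishes on $J$. It then vanishes on every $g\in J'$. Its $w_1$ words of $\mathcal B'$ thus vanish on $J'$, and are zero. So on every remaining $g$ the word lies in $B_1^-$ and vanishes on a basis, which makes it zero there too. Hence $J$ is a basis. The last assertion follows by averaging (1). ∎

For a set $S$ of workers, let $s_j$ be the number of its members in block $j$. We call $(s_j)$ the *counts* of $S$, and call $S$ *regular* if
$$\big|s(v)-R\ell|v|\big|\le2\sqrt{\ell|v|\ln n}\quad\text{for every node }v.$$
A regular set has $b\le s_j\le b+L$ for all $j$.

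For $|\delta|\le\delta_0$, let $\mathcal G_\delta$ be the event that the counts of $S_\delta$ satisfy $|s(v)-\mathbb Es(v)|\le\sqrt{2\ell|v|\ln n}$ for all $v$. By Hoeffding's inequality for sampling without replacement, each node fails with probability at most $2n^{-4}$. Therefore
$$\mathbb P(\mathcal G_\delta)=1-O(n^{-3}).\tag{5}$$
We have $|\mathbb Es(v)-R\ell|v||\le\delta_0$ and $(2-\sqrt2)\sqrt{\ell\ln n}\ge\delta_0+2$. So on $\mathcal G_\delta$ the sets $S_\delta$, $S_{\delta+1}$ and $S_{\delta+2}$ are all regular.

Let $X(S)$ be the number of nonzero words of $\mathcal C$ that vanish on $S$. Let $X'(S)$ be the number of these that also vanish on an entire block.

**Lemma 4** (Counting codewords). *Suppose that $K$ is flat and all $Q_t$ are balanced. Fix regular counts with sum $k+\delta$, where $|\delta|\le\delta_0$, and let $S$ be uniform among the sets with these counts. Then*
$$\mathbb EX(S)=2^{-\delta}\big(1+O(n^{-2})\big),\qquad\mathbb EX'(S)=O(n^{-8}).$$

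*Proof.* Let $X_A$ count the codewords that vanish on $S$ and whose set of nonzero blocks is exactly $A$. The intersections of $S$ with the blocks are independent and uniform. By (4), $\mathbb EX_A$ is the sum of $\prod_{j\in A}\psi_{s_j}(y_j)$ over $y\in\mathcal D_A\times(\mathcal B_A)^W$. Flatness gives
$$\mathbb EX_A=(1+O(n^{-2}))\,2^{\phi(A)},\qquad\phi(A)=W\dim\mathcal B_A+\dim\mathcal D_A+b|A|-s(A).\tag{6}$$
For $A=[M]$ we have $\phi(A)=-\delta$. It remains to bound the sum over nonempty proper subsets $A$.

Fix a basis $J$ of $\mathcal D$, and consider a node $v$ of level $t$. The rows defining $\mathcal D$ include all continuations of $\lfloor\theta|v|\rfloor$ prefixes $(i_1,\dots,i_t)$, so $\dim\mathcal D_v\ge\lfloor\theta|v|\rfloor$. They involve only $\lceil\theta|v|\rceil$ prefixes, so the projection of $\mathcal D$ on $v$ has dimension at most $\lceil\theta|v|\rceil$. Since $|J\cap v|$ lies between these two dimensions, it differs from $\theta|v|$ by at most one.

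Define
$$p_j=\frac{s_j-b-\mathbf 1_J(j)-\delta/M}{W}.$$
Then
$$W\big(p(v)-|v|/2\big)=\big(s(v)-R\ell|v|\big)+\big(\theta|v|-|J\cap v|\big)-\delta|v|/M.$$
The right side is zero at the root. At any node its absolute value is at most
$$2\sqrt{\ell|v|\ln n}+1+\delta_0\le3\sqrt{\ell|v|\ln n}\le\tfrac18W\sqrt{|v|}.$$
Thus $p$ uses at most half of the deviation allowed in Lemma 3.

We spend the other half on a flow. Let $\tau(A)\ge1$ be the least number of tree edges whose removal separates the leaves in $A$ from the other leaves. By Menger's theorem, there are $\tau(A)$ edge-disjoint paths from $A$ to $[M]\setminus A$. Let $z_j$ be the number of paths starting at $j$ minus the number ending there. Then $z([M])=0$ and $z(A)=\tau(A)$. Also $|z(v)|\le1$, because at most one path uses the edge above $v$. Lemma 3 applied to $p-z/8$ yields
$$\dim\mathcal B_A\le p(A)-\tau(A)/8.$$
Together with (1) for $\mathcal D$, this gives
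$$\phi(A)=W\big(\dim\mathcal B_A-p(A)\big)+\big(\dim\mathcal D_A-|J\cap A|\big)-\frac{\delta|A|}M\le-\frac{W\tau(A)}8+\delta_0.$$

A set with $\tau(A)=\tau$ is specified by $\tau$ edges and a binary label for each of the $\tau+1$ resulting components. There are at most $(2M)^\tau2^{\tau+1}\le n^\tau$ such sets. Since $W/8\ge30\ln n$, we have $2^{-W/8}\le n^{-12}$. Hence
$$\mathbb EX'(S)\le2^{\delta_0+1}\sum_{\tau\ge1}n^{-11\tau}=O(n^{-8}).$$
As $2^{-\delta}\ge n^{-3}/2$, both assertions follow. ∎

Only about $W\sqrt{|v|}$ symbols connect a node $v$ to the rest of the code. This makes ML decoding inexpensive.

**Lemma 5** (Complexity). *Encoding takes $O(n(\ell+qh))$ task operations. Given $S$, one can decide whether it is decodable, and prepare the decoder, in $O(n\ell^2+(qn\log n)^{3/2})$ scalar operations. ML decoding then takes $O(n\ell+qhn\log n)$ task operations.*

*Proof.* Multiplying by $G$ or $G^{-1}$ one factor at a time costs $O(n(\ell+qh))$ task operations. It therefore suffices to recover the missing code symbols.

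For a word $x$ and a node $v$ of level $t$, set
$$U_v=x|_v\,(K\otimes Q_1\otimes\cdots\otimes Q_t)^{-1}.$$
Its entries are indexed by prefixes $(i_0,\dots,i_t)$. Call a prefix *frozen* if none of its continuations is selected in Definition 1, and *open* if some but not all are. The *state* $\sigma_v$ consists of the entries of $U_v$ at open prefixes. It has length at most $W\sqrt{|v|}+1$, and is empty at the root.

The *constraints* at a leaf require $U_v$ to vanish at frozen prefixes. At any other node, they require $U_v$ to vanish at frozen prefixes whose parent prefix is open. If $c$ ranges over the children of $v$, then every prefix $\iota$ of level $t-1$ satisfies
$$(U_c(\iota))_c=(U_v(\iota,i))_i\,Q_t.$$
This has two consequences. First, $x\in\mathcal C$ exactly when the constraints hold at all nodes. Second, the state and constraints of an internal node are linear functions of the states of its children.

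Consider the words on $v$ that agree with the received results and satisfy all constraints in the subtree of $v$. Their states form a nonempty affine space $\xi_v+V_v$, where $V_v$ depends only on $S$. The decoder makes two passes.

- Going up, it finds states $\sigma_c\in\xi_c+V_c$ that satisfy the constraints at $v$, and takes the resulting state as $\xi_v$.
- Going down, it is given $\sigma_v\in\xi_v+V_v$, and solves the same system with the added requirement that the resulting state be $\sigma_v$.

At a leaf, the unknowns are the missing symbols of the block. All systems are consistent, and the output is a codeword that agrees with the received results.

If every downward system has a unique solution, this codeword is unique. Otherwise, some node supports a nonzero word that has zero state, vanishes on $S$, and satisfies the constraints of the subtree. Its extension by zero is a codeword, so $S$ is not decodable.

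The coefficient matrices depend only on $S$. Gaussian elimination computes each $V_v$ and expresses each solution as a matrix times known data. The systems have size $O(\ell)$ at a leaf and $O(W\sqrt{q|v|})$ at an internal node. Applying the matrices costs $O(n\ell)$ over all leaves, and $O(qMW^2)=O(qn\log n)$ on each other level. Computing them costs $O(n\ell^2)$ over all leaves, and $O(MW^3q^{3/2}\sqrt{|v|})$ on a level with node size $|v|$. The last terms sum geometrically to $O((qn\log n)^{3/2})$. ∎

These lemmas yield the main result.

**Theorem 1** (Gap with one large kernel). *Let $R\in[\eta,1-\eta]$, $n=2^{2h-1}\ell$ with $h\ge1$, and $\ell\ge C(\eta)\ln n$. Let $K$ be a uniformly random nonsingular binary $\ell\times\ell$ matrix. Let $\mathcal C$ be the code of Definition 1 for $G=K\otimes F^{\otimes(2h-1)}$. With probability $1-2^{-\Omega(\ell)}$ over $K$, ML decoding of $\mathcal C$ over $\mathbb F_2$ satisfies $\mathbb E\Delta=\beta+o(1)$ and*
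$$nT_{\rm avg}-nT_{\rm avg}^{\rm MDS}=\frac{\beta+o(1)}{\mu_{\rm s}R(1-R)\,n}.\tag{7}$$

*Proof.* We use only that $K$ is flat and that the $Q_t$ are balanced. These properties hold by Lemma 2 and Section II-D.

By Lemma 4, (5) and Markov's inequality,
$$\mathbb P(\Delta>\delta)\le2^{1-\delta}+O(n^{-3})\qquad(0\le\delta\le\delta_0).\tag{8}$$
In particular, $\mathbb P(\Delta>\delta_0)=O(n^{-3})$ and $\mathbb E\Delta=O(1)$. By (2), the gap is already of order at most $1/n$. We now identify the constant.

Let $\nu(S)$ be the dimension of the subcode vanishing on $S$. For $0\le d\le\delta_0$,
$$0\le\nu(S_{-d})-d\le2^{\nu(S_{-d})-d}-1=2^{-d}(X(S_{-d})+1)-1.$$
Apply Lemma 4 on $\mathcal G_{-d}$, and the bound $\nu\le n$ on its complement. This gives
$$\mathbb E[\nu(S_{-d})-d]\le2^{-d}+O(n^{-2}).\tag{9}$$

Now fix $d$, and put $X_i=X(S_{-d+i})$ for $i=0,1,2$. Given the counts of $S_{-d}$ and $S_{-d+i}$, the latter set is uniform with its counts, by symmetry within the blocks. Lemma 4 therefore gives
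$$\mathbb E[X_i\mid\mathcal G_{-d}]=2^{d-i}(1+O(n^{-2})).$$
For each nonzero codeword $x$ vanishing on $S_{-d}$, let $\zeta_x$ be the fraction of unfinished workers at which $x$ is zero. Given $S_{-d}$, the means of $X_1$ and $X_2$ are $\sum_x\zeta_x$ and $\sum_x\zeta_x^2+O(X_0/n)$. Consequently,
$$\mathbb E\Big[\sum_x(1-2\zeta_x)^2\ \Big|\ \mathcal G_{-d}\Big]=\mathbb E[X_0-4X_1+4X_2\mid\mathcal G_{-d}]+O(2^d/n)=o(1).$$
By this estimate and (9), with probability at least $1-2^{-d}-o(1)$ we have $\nu(S_{-d})=d$ and $\zeta_x=\frac12+o(1)$ for all $x$.

On that event, take a generator matrix of the subcode vanishing on $S_{-d}$. Consider the empirical distribution of its columns at the unfinished workers. Its nontrivial Fourier coefficients are the numbers $2\zeta_x-1$, so it is $o(1)$-close to uniform on $\mathbb F_2^d$. For fixed $\delta\ge0$, the next $d+\delta$ columns are therefore $o(1)$-close in total variation to independent uniform vectors. If they span $\mathbb F_2^d$, then $\Delta\le\delta$. Hence
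$$\mathbb P(\Delta\le\delta)\ge(1-2^{-d})\pi_{\delta,d}-o(1).$$
Letting first $n$ and then $d$ tend to infinity gives $\mathbb P(\Delta>\delta)\le1-\pi_\delta+o(1)$. The bound (8) permits summation over $\delta$, so (3) gives $\mathbb E\Delta\le\beta+o(1)$. The reverse inequality holds for every linear code over $\mathbb F_2$, by Proposition 1 below. Now (2) yields (7). ∎

**Corollary 1** (Kernel of logarithmic size). *For every sufficiently large power of two $n$ and every $k/n\in[\eta,1-\eta]$, a code of Theorem 1 with $\ell=\Theta(\log n)$ attains (7). Encoding takes $O(n\log n)$ task additions. Decoding takes $O(n\log^2n)$ task additions and, on average, $O((n\log n)^{3/2})$ scalar operations.*

*Proof.* Choose a power of two $\ell\in[C\ln n,4C\ln n)$ such that $n/\ell$ is an odd power of two. Apply Theorem 1 and Lemma 5, with $q\le4$ and $h=O(\log n)$. Decodability is tested at every arrival from the $k$-th onward, hence $1+\mathbb E\Delta=O(1)$ times on average. ∎

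## IV. Extension to Powers of a Large Kernel

The large-kernel codes of [1] use the same random kernel at every stage. To treat that transform, we need the following lemma, whose proof is in the appendix.

**Lemma 6** (Random kernels are balanced). *Let $\ell$ be an even square. With probability $1-2^{-\Omega(\ell)}$, a uniformly random nonsingular $\ell\times\ell$ matrix is balanced for both widths $w=\sqrt\ell$ and $w=0$.*

**Theorem 2** (Gap for Kronecker powers). *Let $R\in[\eta,1-\eta]$ and $n=\ell^m$, where $m\ge2$ and $\ell\ge C(\eta)\ln n$ is an even square. Let $K$ be a uniformly random nonsingular binary $\ell\times\ell$ matrix. With probability $1-2^{-\Omega(\ell)}$, the code of Definition 1 for $G=K^{\otimes m}$ satisfies $\mathbb E\Delta=\beta+o(1)$ and (7) under ML decoding over $\mathbb F_2$. Decoding takes $O(m\ell n\log n)$ task additions and, on average, $O((\ell n\log n)^{3/2})$ scalar operations.*

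*Proof.* Take $h=m-1$ and $Q_t=K$. By Lemmas 2 and 6, $K$ is both flat and balanced with the stated probability. These are deterministic properties, so no independence between stages is needed. The proof of Theorem 1 applies, and Lemma 5 gives the complexity. ∎

## V. A Smaller Gap for Real-Valued Data

Now read the selected rows of $G$ as real vectors with entries 0 and 1. A minor that is nonzero modulo 2 is nonzero over $\mathbb R$. Thus the real overhead satisfies $\Delta_{\mathbb R}\le\Delta$, and the kernels remain nonsingular. Lemma 5 holds over $\mathbb R$, in exact arithmetic, with the same proof.

We use Tikhomirov's theorem [20] that a uniform $r\times r$ matrix with 0/1 entries is singular over $\mathbb R$ with probability $(\frac12+o(1))^r$. It already implies that dense random codes have an exponentially small gap over $\mathbb R$. We apply it inside a single kernel.

Call a set $Z\subseteq[\ell]$ of size $b+L$ *singular* if the last $b+L$ rows of $K$, restricted to $Z$, are dependent over $\mathbb R$.

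**Lemma 7** (Singular sets are rare). *With probability $1-2^{-\Omega(\ell)}$ over $K$, the following holds for every $b\le s\le b+L$: at most a fraction $n^{-4}$ of the $s$-subsets of $[\ell]$ lie in a singular set.*

*Proof.* The matrix $K$ is a uniform 0/1 matrix conditioned on an event of probability greater than $1/4$. Since $b+L\ge\eta\ell$, a given $Z$ is singular with probability at most $4\cdot2^{-\eta\ell/2}$. An $s$-set has at most $\sum_{i\le L}\binom\ell i\le2^{\eta\ell/4}$ supersets of size $b+L$, provided $C$ is large. The expected fraction in question is thus at most $4\cdot2^{-\eta\ell/4}$. By Markov's inequality, the assertion fails with probability at most $4(L+1)n^42^{-\eta\ell/4}=2^{-\Omega(\ell)}$. ∎

**Theorem 3** (Gap over the reals). *In the setting of Theorem 1 or Theorem 2, put $\varepsilon=\sqrt{(\ln n)/\ell}$. With probability $1-2^{-\Omega(\ell)}$ over $K$, ML decoding over $\mathbb R$ satisfies*
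$$\mathbb E\Delta_{\mathbb R}=O\big(\varepsilon\ln(1/\varepsilon)\big),\qquad nT_{\rm avg}-nT^{\rm MDS}_{\rm avg}=O\Big(\frac{\varepsilon\ln(1/\varepsilon)}{\mu_{\rm s}n}\Big).$$

*Proof.* Assume flatness, balance and the conclusion of Lemma 7. Call $S$ *clean* if it is regular, $X'(S)=0$, and none of its intersections with the blocks lies in a singular set. By (5) and Lemmas 4 and 7, $S_\delta$ is clean with probability $1-O(n^{-3})$ for each $|\delta|\le\delta_0$.

Suppose that $S$ is clean and that a nonzero real codeword $x$ vanishes on it. Because $X'(S)=0$, the union of $S$ with any block has rank $k$ over $\mathbb F_2$, and hence over $\mathbb R$. So $x$ is nonzero on every block.

On block $j$, the word $x$ is a real combination of the last $b+L$ rows of $K$. It has fewer than $b+L$ zeros there, since otherwise the received positions would lie in a singular set. As $s_j\ge b$, the word $x$ vanishes at no more than $LM$ unfinished workers in total. Any other worker increases the rank. Thus, if $S_\delta$ is clean and not decodable over $\mathbb R$, the next arrival fails to increase the rank with probability at most
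$$\frac{LM}{n-k-\delta_0}=O(\varepsilon).$$

The overhead $\Delta_{\mathbb R}$ is the number of arrivals before completion that do not increase the real rank. Put $d=\lceil\log_2(1/\varepsilon)\rceil\le\delta_0$ and split the arrivals into three ranges.

- The first $k-d$ arrivals contribute at most $\nu(S_{-d})-d$. By (9), this has mean $O(\varepsilon)$.
- The subsequent arrivals up to number $k+\delta_0$ contribute, in expectation, at most
$$\sum_{\delta=-d}^{\delta_0-1}\big(O(\varepsilon)\,\mathbb P(\Delta>\delta)+O(n^{-3})\big)=O\big(\varepsilon(d+\mathbb E\Delta)\big)=O(\varepsilon d).$$
- The remaining arrivals contribute, in expectation, at most $n\,\mathbb P(\Delta>\delta_0)=O(n^{-2})$.

This proves the first bound. The second follows from (2) and (8). ∎

If $\ell/\log n\to\infty$, then $\mathbb P(\Delta_{\mathbb R}>0)\to0$. With probability tending to one, the system then stops at exactly the same time as an MDS code. Taking $\ell=\Theta(\log^2n)$ in Theorem 1 achieves this with $O(n\log^2n)$ task operations. For $K^{\otimes m}$ with $m$ fixed, the gap is at most $n^{-1-1/(2m)+o(1)}$.

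## VI. Lower Bounds

We first verify that the constant in (7) cannot be improved over $\mathbb F_2$. Kovačević [18, Sec. 5] proved the following for matroids with a transitive automorphism group. For every sample size and rank threshold, the probability that an i.i.d. sample reaches the threshold is maximized by the uniform distribution.

**Proposition 1** (Linear codes over $\mathbb F_2$). *Every linear code over $\mathbb F_2$ with $R\in[\eta,1-\eta]$ has $\mathbb E\Delta\ge\beta-o(1)$. Hence $\Gamma\ge(\beta-o(1))/(\mu_{\rm s}R(1-R)n)$.*

*Proof.* Fix $d$ and $\delta$, condition on $S_{-d}$, and choose a $d$-dimensional subcode vanishing on this set. If $\Delta\le\delta$, the next $d+\delta$ columns of its generator matrix span $\mathbb F_2^d$. Up to $o(1)$ in total variation, these columns are i.i.d. Replacing zero columns by a nonzero vector can only help them span.

Apply the quoted theorem to $\mathbb F_2^d\setminus\{0\}$. The uniform law on this set is within $2^{-d}$ of the uniform law on $\mathbb F_2^d$, so
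$$\mathbb P(\Delta\le\delta)\le\pi_{\delta,d}+(d+\delta)2^{-d}+o(1).$$
Let $n$ and then $d$ tend to infinity, and apply Fatou's lemma, (3) and (2). ∎

Next, consider SC decoding. An input of the transform is *determined* if it is a function of the received symbols and the lexicographically earlier inputs, with all later inputs treated as unknown. SC decoding succeeds when every information input is determined.

**Proposition 2** (SC decoding). *Fix a nonsingular binary kernel $K$ of size $\ell\ge2$. For $G=K^{\otimes m}$ and any information set of rate $R\in[\eta,1-\eta]$, SC decoding has $\Gamma\ge c\,n^{-1/2}/\mu_{\rm s}$ for all large $n$, where $c=c(\ell,\eta)>0$.*

*Proof.* Constants in this proof may depend on $\ell$. Take the received set $S_\delta$, where $0\le\delta\le\sqrt n$. Among the inputs with first digit $i$, let $k_i$ be the number of information inputs and $Y_i$ the number of determined inputs.

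An input is determined exactly when its row, restricted to $S_\delta$, is outside the span of the later rows. Hence $\sum_iY_i=k+\delta$. Success requires $Y_i\ge k_i$ for every $i$, and therefore
$$k_i\le Y_i\le k_i+\delta.\tag{10}$$
The rows with first digit at least $i$ span the direct sum, over all blocks, of the span of rows $i,\dots,\ell$ of $K$. Taking differences of ranks shows that $Y_i$ is the number of blocks in which input $i$ of $K$ is determined.

Choose $i$ to be the input of $K$ that is determined when only the first position of a block is received. Pair the blocks, leaving at most one unpaired, and condition on the number of received symbols in each pair. The contributions of the pairs to $Y_i$ are then independent.

Consider a pair with exactly two received symbols. It contributes 2 if they are the first positions of the two blocks, and at most 1 if they lie in the same block. Each case has probability at least $1/\binom{2\ell}2$. The number of such pairs has mean $\Omega(n)$ and variance $O(n)$, so it is $\Omega(n)$ with probability $1-o(1)$.

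The Kolmogorov–Rogozin inequality [21] states that a sum of $r$ independent integer variables, each with all point probabilities at most $1-\gamma$, has point probabilities $O((\gamma r)^{-1/2})$. Thus (10) has probability at most $O((\delta+1)/\sqrt n)+o(1)$. This is at most $1/2$ when $\delta$ is a small constant multiple of $\sqrt n$. So $\mathbb E\Delta=\Omega(\sqrt n)$, and (2) completes the proof. ∎

Since $2/\mu>1/2$ for $\mu<4$, Proposition 2 rules out the bound $O(n^{-2/\mu})$ under SC decoding, both for Arıkan's kernel and for fixed large kernels with $\mu$ near 2.

## VII. Conclusion

With a kernel of size at least $C\ln n$, a suitable information set and ML decoding, polar coded computing has a gap of order $1/n$ to MDS codes. The leading constant is optimal over $\mathbb F_2$. On real data the gap is $o(1/n)$ once the kernel size is superlogarithmic. For SC decoding with a fixed kernel, the gap is at least of order $n^{-1/2}$.

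The results are asymptotic, and our constant $C$ is large. The scalar preprocessing is not quasi-linear, and we have not analyzed rounding errors. We also do not determine the ML gap of the original codes of [1], or of any family with a kernel of fixed size.

## Appendix

*Proof of Lemma 2.* Fix $s$ and $y$. For $x\in\mathbb F_2^\ell$, let $f(x)$ be the probability that $x$ vanishes on a uniform $s$-set. Then
$$\psi_s(y)=\sum_{u:\,(y,u)\ne0}f\big((0^a,y,u)K\big),$$
a sum of $2^b$ or $2^b-1$ terms. Each argument is a uniform nonzero vector, and any two arguments form a uniform pair of distinct nonzero vectors. As in sampling without replacement, distinct terms have nonpositive covariance.

Each term has mean $(2^{\ell-s}-1)/(2^\ell-1)$. Since $b$ and $\ell-s$ are at least $\eta\ell/2$,
$$\mathbb E[2^{s-b}\psi_s(y)]=1-O(2^{-\eta\ell/2}).$$
For large $C$, this is within $n^{-3}/2$ of 1.

Let $S,S'$ be independent uniform $s$-sets. The second moment of a term is at most
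$$\mathbb E\,2^{-|S\cup S'|}=2^{-2s}\,\mathbb E\,2^{|S\cap S'|}\le2^{-2s}(1+s/\ell)^s.$$
For the last step, condition on $S$ and sum $\mathbb P(Y\subseteq S')\le(s/\ell)^{|Y|}$ over $Y\subseteq S$. Consequently,
$$\operatorname{Var}\big(2^{s-b}\psi_s(y)\big)\le2^{s-b}\Big(\frac{1+s/\ell}2\Big)^s\le2^L(1-\eta/4)^{\eta\ell/2}=2^{L-c_0\ell},$$
where $c_0>0$ depends only on $\eta$. By Chebyshev's inequality and a union bound over $(s,y)$, flatness fails with probability at most
$$4n^6(L+1)2^{2L-c_0\ell}.$$
Since $n\le e^{\ell/C}$ and $L\le25\ell/\sqrt C$, this is $2^{-\Omega(\ell)}$ for large $C$. ∎

*Proof of Lemma 6.* Let $\kappa$ be one of $\ell/2$ and $(\ell\pm\sqrt\ell)/2$. The last $\kappa$ rows of $K$ form a uniform $\kappa\times\ell$ matrix conditioned on full rank, an event of probability $1-2^{-\Omega(\ell)}$. It therefore suffices to treat a uniform matrix. Write $\operatorname{rk}(A)$ for the rank of the columns in $A$.

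With probability $1-2^{-\Omega(\ell)}$, the following hold for all $A$:

1. $\operatorname{rk}(A)=|A|$ if $|A|\le\ell/10$;
2. $\operatorname{rk}(A)=\kappa$ if $|A|\ge9\ell/10$;
3. $\operatorname{rk}(A)\ge\min(|A|,\kappa)-2\sqrt\ell$.

Indeed, there are at most $2^{0.47\ell}$ words of weight at most $\ell/10$. Union bounds give failure probabilities at most $2^{0.47\ell-\kappa}$ for the first property and $2^{\kappa-0.53\ell}$ for the second. For the third, consider a uniform $r\times r'$ matrix with $r\le r'$. There are at most $4\cdot2^{d(r-d)}$ subspaces of dimension $d$ in $\mathbb F_2^r$, and each lies in the left kernel with probability $2^{-dr'}$. So the rank is at most $r-d$ with probability at most $4\cdot2^{-d^2}$. Take $d=2\sqrt\ell$, transposing if necessary, and sum over the $2^\ell$ sets $A$.

Edmonds' theorem [22] states that the convex hull of the indicator vectors of bases is
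$$\{p\ge0:\ p([\ell])=\kappa,\ \ p(A)\le\operatorname{rk}(A)\text{ for all }A\}.$$
This set contains every $p\in[\frac18,\frac78]^\ell$ with sum $\kappa$. The first two properties handle $|A|\le\ell/10$ and $|A|\ge9\ell/10$. For the other sets and large $\ell$, the third gives
$$p(A)\le\min(|A|,\kappa)-\ell/80\le\operatorname{rk}(A).$$

Finally, let $w\in\{0,\sqrt\ell\}$ and let $p$ be as in Definition 3. Add multiples of $\mathbf 1$ to $p$ to obtain vectors $p^\pm$ with sums $(\ell\pm w)/2$. Each coordinate moves by at most $w/\ell\le1/8$. Thus $p^\pm$ is a mixture of bases of the span of the last $(\ell\pm w)/2$ rows. Since $p$ lies on the segment between $p^-$ and $p^+$, the kernel is balanced. ∎
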